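\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{Distinguishing series from parallel systems with a random number of Weibull components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extended Weibull power series (EWPS) class of Morais and Ferrari (2014), positive values of a parameter describe series systems and, for some power series, negative values describe parallel systems. We ask whether lifetimes can reveal the architecture when the law of the number of components is unspecified. We prove that every EWPS distribution, including every one built from a series system, is exactly the lifetime distribution of a parallel system of Weibull components. This follows from an analytic characterization of random maxima of Weibull variables. We find all such representations, explicitly for the six usual power series. A nontrivial series system has no exact representation with a finite mean number of components, and we determine how large this mean must be for the two architectures to be confused. From $n$ lifetimes, parallel systems with at most $n^\tau$ components on average can be consistently rejected if $\tau<\kappa$, whereas no test has nontrivial asymptotic power if $\tau>\kappa$. For the six usual series, $\kappa=\min\{E(N^2)/E(N)-1,\,1\}$, where $N$ is the size of the series system. The exponent saturates at one because of parallel systems whose components have half of the true Weibull shape.
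\end{abstract}

\section{Introduction}

The internal structure of a unit under test is often hidden. A unit may fail when the first of its components fails, as a chain does, or when the last one fails, as in a simple model for a bundle of fibers. Usually the number of components varies among units and only the failure of the whole unit is recorded. It is tempting to fit a model of each kind and to let the data choose the architecture. The same choice arises in medical research, between the first and the last activation schemes (Cooner et al., 2007).

Marshall and Olkin (1997) joined geometric minima and geometric maxima in a single family. Morais and Barreto-Souza (2011) studied minima of Weibull variables under a general power series count, which form the Weibull power series (WPS) class. Morais and Ferrari (2014) continued the power series parameter $\theta$ to negative values, obtaining the EWPS class. They associated $\theta>0$ with series systems only, and gave conditions under which $\theta<0$ corresponds to a parallel system with the same components and the same family of counts. Ramos et al. (2018) developed the Poisson case for other component distributions.

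Two earlier facts bear directly on whether the architectures can be told apart. Valero and Ginebra (2025, Section 5.2) noted that, if $h$ is the generating function of a positive count, then $1-h(1-v)$ is a probability generating function only when the count equals one. Thus nontrivial series and parallel systems with the same components never have the same lifetime distribution. On the other hand, Satheesh and Nair (2003) showed that an exponential or Weibull law is preserved, up to scale, by taking the maximum of a Sibuya (1979) number of copies. The second fact suggests that the first may be misleading when the component parameters are unknown, as they are in practice.

Here we ask when a series system of Weibull components is also a parallel system of Weibull components, and how many components are needed to make the two statistically indistinguishable. We are not aware of earlier work on either question. The answer to the first is that the size of the series system must have a finite exponential moment, a condition that every WPS distribution satisfies. The answer to the second is a power of the sample size, and we find its exponent.

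Section 2 recalls the EWPS distributions. Section 3 characterizes parallel Weibull systems and lists the parallel representations of each EWPS law. Section 4 gives the approximation rate and the detection boundary. Section 5 revisits the coconut fiber example of Morais and Ferrari (2014), and Section 6 concludes. The proofs are collected in the Appendix.

\section{Brief review of EWPS distributions}

Let $C(x)=\sum_{i\geq1}a_ix^i$ have coefficients $a_i\geq0$, with $a_1>0$, and radius of convergence $s>0$. Let $s^*$ be the largest zero of $C'$ in $(-s,0)$, or $-s$ if there is none. For $\theta\in(s^*,s)$, put
\[
h(u)=\frac{C(\theta u)}{C(\theta)}\quad(\theta\neq0),\qquad h(u)=u\quad(\theta=0).
\]
We write $Y\sim{\rm EWPS}(\lambda,\alpha,\theta;C)$, with $\lambda,\alpha>0$, when $W=(Y/\lambda)^\alpha$ has survival function
\begin{equation}\label{surv}
\bar F(w)=1-F(w)=h(e^{-w}),\qquad w\geq0.
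\end{equation}
The function $h$ is analytic in a disk of radius greater than one, $h(0)=0$, $h(1)=1$, and $h'>0$ on $[0,1]$. In particular,
\begin{equation}\label{ends}
F(w)=h'(1)w+O(w^2)\quad(w\to0),\qquad \bar F(w)\sim h'(0)e^{-w}\quad(w\to\infty).
\end{equation}

When $\theta>0$, $h$ is the probability generating function (pgf) of a count $N$ with $P(N=i)=a_i\theta^i/C(\theta)$. Then $Y$ is distributed as the minimum of $N$ independent and identically distributed (iid) ${\rm Weibull}(\lambda,\alpha)$ variables, each with survival function $\exp\{-(y/\lambda)^\alpha\}$. These are the WPS distributions. Throughout, counts take values in $\{1,2,\ldots\}$ and are independent of the component lifetimes.

\section{Parallel representations of EWPS distributions}

\begin{definition}
Let $M$ be any count, with pgf $H$. The parallel Weibull distribution ${\rm PW}(\sigma,\omega;M)$ is the law of the maximum of $M$ iid ${\rm Weibull}(\sigma,\omega)$ variables. Its distribution function is $H(1-\exp\{-(y/\sigma)^\omega\})$, $y>0$.
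\end{definition}

We first describe the laws of this form. For $\delta>0$, let $D_\delta$ be the convex set of complex numbers at distance less than $\delta$ from $[0,\infty)$. Call a real function $\psi$ on $[0,\infty)$ \emph{regular} if it extends analytically to some $D_\delta$, with $\psi'$ bounded there. The next result is similar in spirit to the characterization of phase-type laws by O'Cinneide (1990): positivity and an analytic condition together produce a probabilistic representation.

\begin{proposition}\label{char}
Let $Y$ be a positive random variable and let $\omega>0$. If $Y^\omega$ has density
\begin{equation}\label{cond}
f(w)=w^je^{\psi(w)},\qquad\mbox{with } j\in\{0,1,2,\ldots\}\mbox{ and }\psi\mbox{ regular},
\end{equation}
then for every sufficiently small $\sigma>0$ there is a count $M$ such that $Y\sim{\rm PW}(\sigma,\omega;M)$. Conversely, if $Y\sim{\rm PW}(\sigma,\omega;M)$ and the density of $Y^\omega$ is ultimately nonincreasing, then (\ref{cond}) holds.
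\end{proposition}

For example, a gamma variable is a random maximum of iid exponential variables if and only if its shape is an integer. Every Lomax variable is such a maximum, and a half-normal variable is not. Applying Proposition \ref{char} to (\ref{surv}) leads to the complete list of parallel representations of an EWPS law.

\begin{proposition}\label{all}
For every $C$ and every $\theta\in(s^*,s)$, there is a number $\gamma^*=\gamma^*(\theta;C)\in(0,1]$ with the following property. The distributions ${\rm EWPS}(\lambda,\alpha,\theta;C)$ and ${\rm PW}(\sigma,\omega;M)$ coincide if and only if, for some $\gamma\in(0,\gamma^*]$, we have $\omega=\alpha$, $\sigma=\lambda\gamma^{1/\alpha}$, and $M$ has pgf
\begin{equation}\label{Hg}
H_\gamma(v)=1-h\big((1-v)^\gamma\big).
\end{equation}
The function $H_\gamma$ is a pgf for every such $\gamma$. If $\gamma=1$, then $E(M)=h'(0)$. If $\gamma<1$, then
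\begin{equation}\label{tail}
P(M>k)\sim\frac{h'(0)}{\Gamma(1-\gamma)}\,k^{-\gamma},\qquad k\to\infty.
\end{equation}
\end{proposition}

Hence every EWPS law is a parallel system, whatever the sign of $\theta$, and at most one of its representations has $E(M)<\infty$. For $\theta=0$, (\ref{Hg}) is the Sibuya pgf, and we recover the stability property in Satheesh and Nair (2003). The next proposition shows that the power series form of the count is exactly what makes such a representation possible.

\begin{proposition}\label{both}
Let $N$ be any count. The minimum of $N$ iid Weibull variables has a PW distribution if and only if $E(r^N)<\infty$ for some $r>1$. Consequently, among series systems of Weibull components with $P(N=1)>0$, those that are also parallel Weibull systems are precisely the WPS distributions.
\end{proposition}

We now compute $\gamma^*$. It is determined by infinitely many inequalities, one for each coefficient of $H_\gamma$. For the usual series systems, the inequality $P(M=2)\geq0$ turns out to imply all the others.

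\begin{proposition}\label{crit}
\begin{description}
\item[(i)] Let $\theta>0$ and
\[
\nu=\frac{\theta C''(\theta)}{C'(\theta)}=\frac{E(N^2)}{E(N)}-1.
\]
Then $\gamma^*\leq1/(1+\nu)$. Equality holds if $C'(x)$ is a positive constant times a finite product of factors of the forms $e^{dx}$, $1+dx$, $(1-dx)^{-1}$, and $(1-dx^2)^{-1}$, where $d>0$ may vary among the factors.
\item[(ii)] Let $\theta<0$. Then $\gamma^*=1$ if and only if $C^{(i)}(\theta)\geq0$ for all $i\geq1$.
\end{description}
\end{proposition}

Part (i) shows that $\gamma^*<1$ for every WPS law with $P(N>1)>0$. It also covers the six power series of Morais and Ferrari (2014); see Table \ref{tab}. For $\theta\in(s^*,0)$, part (ii) gives $\gamma^*=1$ in the first five cases, since each factor of $C'$ is positive and has nonnegative derivatives at $\theta$. In the sixth case $C$ is odd, so $\gamma^*$ depends only on $|\theta|$.

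\begin{table}[h]
\centering
\caption{Values of $\nu=1/\gamma^*-1$ for $\theta>0$; $m>1$ is an integer.}\label{tab}
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\hline\hline
Distribution of $N$&$C'(\theta)$&$\nu$\\
\hline
Poisson&$e^\theta$&$\theta$\\
logarithmic&$(1-\theta)^{-1}$&$\theta/(1-\theta)$\\
geometric&$(1-\theta)^{-2}$&$2\theta/(1-\theta)$\\
binomial&$m(1+\theta)^{m-1}$&$(m-1)\theta/(1+\theta)$\\
negative binomial&$\dfrac{1+(m-1)\theta}{(1-\theta)^{m+1}}$&$\dfrac{(m-1)\theta}{1+(m-1)\theta}+\dfrac{(m+1)\theta}{1-\theta}$\\
logarithmic II&$2(1-\theta^2)^{-1}$&$2\theta^2/(1-\theta^2)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Approximation and testing}

When $\gamma^*<1$, all the exact representations have infinite mean, and one may wish to exclude them on physical grounds. For $\mu\geq1$, let $\mathcal P_\mu$ be the set of all ${\rm PW}(\sigma,\omega;M)$ laws with $E(M)\leq\mu$. The scale, the shape, and the law of $M$ are otherwise free. Fix an EWPS law $P_0$ with $\gamma^*<1$, and define
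\[
\mu(\varepsilon)=\inf\{\mu:\ \|P_0-Q\|\leq\varepsilon\mbox{ for some }Q\in\mathcal P_\mu\},
\]
where $\|P_0-Q\|=\sup_B|P_0(B)-Q(B)|$ is the total variation distance.

\begin{proposition}\label{rate}
We have
\[
\lim_{\varepsilon\to0}\frac{\log\mu(\varepsilon)}{\log(1/\varepsilon)}=\kappa,\qquad\mbox{where}\quad\kappa=\min\left\{\frac1{\gamma^*}-1,\ 1\right\}.
\]
If the component shape is restricted to $\omega=\alpha$, the limit is $1/\gamma^*-1$.
\end{proposition}

There are two regimes. If $\gamma^*\geq1/2$, truncating the exact representation with $\gamma=\gamma^*$ attains the best exponent. If $\gamma^*<1/2$, components with shape $\alpha/2$ do strictly better and attain the best exponent, although no exact representation has this shape. For the Poisson, logarithmic, and geometric series, the transition occurs at $\theta=1$, $1/2$, and $1/3$, respectively.

The same exponent governs the statistical problem. Let $Y_1,\ldots,Y_n$ be iid lifetimes with empirical law $\widehat P_n$, and consider the null hypothesis that their distribution belongs to $\mathcal P_\mu$. For laws $P$ and $Q$, put
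\[
\Delta(P,Q)=\sup_{y\geq0}\left|\sqrt{P((y,\infty))}-\sqrt{Q((y,\infty))}\right|.
\]
In the manner of the neighborhood procedures of Donoho (1988), we reject the null hypothesis when
\begin{equation}\label{test}
\inf_{Q\in\mathcal P_\mu}\Delta(\widehat P_n,Q)>r_n,\qquad r_n=\frac{1+\sqrt{\log n}}{\sqrt n}.
\end{equation}

\begin{proposition}\label{detect}
Let $\mu=n^\tau$, with $\tau\geq0$.
\begin{description}
\item[(i)] The test (\ref{test}) has size at most $2/\sqrt n$. If $\tau<\kappa$, its power at $P_0$ tends to one.
\item[(ii)] If $\tau>\kappa$, there are $Q_n\in\mathcal P_{n^\tau}$ such that $\|P_0^{\otimes n}-Q_n^{\otimes n}\|\to0$. Hence the power at $P_0$ of any test exceeds its size by at most $o(1)$.
\end{description}
\end{proposition}

The test does not use $C$, $\theta$, $\lambda$, or $\alpha$, so it attains the boundary exponent at every EWPS law with $\gamma^*<1$. Since $\kappa\leq1$, a large EWPS sample never rules out parallel systems with $n^\tau$ components on average when $\tau>1$.

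These results have a consequence for the EWPS regression model, in which the $Y_i\sim{\rm EWPS}(\lambda_i,\alpha,\theta;C)$ are independent and $\log\lambda_i=x_i^\top\beta$. The counts in Propositions \ref{all} and \ref{detect}(ii) do not depend on $\lambda$, and the component scales are proportional to $\lambda$. Both propositions therefore carry over to any design, with a common count distribution and with component log-scales that differ from $x_i^\top\beta$ by a constant. Covariates do not remove the ambiguity.

\section{Application to the coconut fiber fits}

Morais and Ferrari (2014, Table 2) fitted EWPS regressions to the tensile strengths of 225 coconut fibers. Their two best fits were a geometric series system, with $\widehat\theta=0.9455$ and log-likelihood $-118.11$, and a Poisson parallel system, with $\widehat\theta=-10.019$ and log-likelihood $-118.00$. One of their reasons for preferring the second was that a fiber is physically a parallel system.

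By Propositions \ref{all} and \ref{crit}, the first fit is a parallel system too. Here $\gamma^*=(1-\widehat\theta)/(1+\widehat\theta)\approx0.028$. In the representation with $\gamma=\gamma^*$, the components keep the fitted shape $\widehat\alpha=5.052$ and the fitted slopes, and their scales are multiplied by $(\gamma^*)^{1/\widehat\alpha}\approx0.49$. The count satisfies $P(M=1)=1/(1+\widehat\theta)\approx0.51$, and $P(M>k)$ decays like $k^{-0.028}$. Such a count is hardly credible for a fiber. The physical argument for the Poisson fit thus remains reasonable, but it needs an assumption on the number of components in addition to the parallel architecture.

\section{Concluding remarks}

We showed that the whole EWPS class consists of parallel Weibull systems, and that the WPS laws are the Weibull series systems with $P(N=1)>0$ that have this property. A single number $\gamma^*$ describes all the exact representations, the cost of approximate ones, and the detection boundary. Lifetimes from a WPS law can exclude parallel systems of moderate mean size, but they cannot exclude the parallel architecture itself.

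Some questions remain. We have not treated the critical case $\tau=\kappa$. The power statement in Proposition \ref{detect}(i) is asymptotic and is proved for iid samples. Finally, the converse in Proposition \ref{char} assumes an ultimately monotone density, although none of the later results depends on that converse.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $\ell(v)=-\log(1-v)$, with the principal logarithm. The letter $A$ denotes a positive constant that may change between occurrences and does not depend on $k$, $\gamma$, or $z$. The first lemma uses the Hankel contour method of Flajolet and Odlyzko (1990). We need its estimates to hold uniformly in the index and in a small parameter.

\begin{lemma}\label{coef}
Let $g(z)=z^j\exp\{-cz^2+\psi(z)\}$, where $j\geq0$ is an integer, $c\in\{0,1\}$, and $\psi$ is regular on $D_\delta$. For $0<\gamma\leq\min\{1,\delta/5\}$, define $q_k=q_k(\gamma)$ by
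\begin{equation}\label{qk}
\frac{g(\gamma\ell(v))}{1-v}=\sum_{k\geq0}q_kv^k,\qquad|v|<1.
\end{equation}
Put $x_k=\gamma\log k$ and $t_k=2c\gamma x_k$ for $k\geq1$, and put $t_0=0$.
\begin{description}
\item[(i)] For all $k\geq2$, $|q_k|\leq A\exp(t_k^2)\,g(x_k)$.
\item[(ii)] Fix $t\in(0,1)$. If $\gamma$ is small enough, then $q_k\geq0$ for every $k$ with $t_k\leq t$.
\end{description}
\end{lemma}

\begin{proof}
On the disk $|v|\leq2$ slit along $[1,2]$, we have ${\rm Re}\,\ell(v)\geq-\log3$ and $|{\rm Im}\,\ell(v)|\leq\pi$. Hence $\gamma\ell(v)\in D_\delta$, and this also holds on both edges of the slit. For $k\geq2$, apply Cauchy's formula on the contour formed by the circle $|v|=2$, the two edges of $[1+1/k,2]$, and the circle $|v-1|=1/k$. The substitution $v=1-z/k$ gives
\begin{equation}\label{hankel}
\frac{q_k}{g(x_k)}=\frac1{2\pi i}\int R(z)\left(1-\frac zk\right)^{-k-1}\frac{dz}z,
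\end{equation}
where $R(z)=g(x_k-\gamma\log z)/g(x_k)$, that is,
\[
R(z)=\left(1-\frac{\log z}{\log k}\right)^jz^{t_k}\exp\left\{-c\gamma^2\log^2z+\psi(x_k-\gamma\log z)-\psi(x_k)\right\}.
\]
The new contour runs from $-k$ to $-1$ below the real axis, counterclockwise around $|z|=1$, and back to $-k$ above the axis. It is closed by a circle of length $4\pi k$, on which $k\leq|z|\leq3k$.

Since $D_\delta$ is convex, $|\psi(x_k-\gamma\log z)-\psi(x_k)|\leq A\gamma|\log z|$. On the contour, $|z|\geq1$ and $|\arg z|\leq\pi$, and therefore
\[
|R(z)|\leq A|z|^{A+t_k}\leq A|z|^A\exp\{t_k^2+\tfrac14\log^2|z|\}.
\]
The factor $|1-z/k|^{-k-1}$ is at most $8$ on $|z|=1$. It is at most $2^{-|z|}$ on the two segments, because $1+u\geq2^u$ for $u\in[0,1]$. On the large circle it equals $2^{-k-1}\leq2^{-|z|/3}$. Thus the integrand in (\ref{hankel}) is bounded by $A\exp(t_k^2-|z|/5)$, which proves (i).

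If (ii) fails, there is a sequence of pairs $(\gamma,k)$ with $\gamma\to0$, $t_k\leq t$, and $q_k<0$. Along a subsequence, either $k$ is constant, or $k\to\infty$ and $t_k\to t_\infty\in[0,t]$.

In the second case, $R(z)\to z^{t_\infty}$ pointwise and the integral over the large circle tends to zero. Dominated convergence and Hankel's formula give
\[
\frac{q_k}{g(x_k)}\longrightarrow\frac1{2\pi i}\int_{-\infty}^{(0+)}z^{t_\infty-1}e^z\,dz=\frac1{\Gamma(1-t_\infty)}>0,
\]
a contradiction. In the first case, $k\geq j$, since (\ref{qk}) has a zero of order $j$ at the origin. After division by $\gamma^j$, the function (\ref{qk}) converges uniformly near the origin to $e^{\psi(0)}\ell(v)^j/(1-v)$. All coefficients of order at least $j$ of this limit are positive, which is again a contradiction.
\end{proof}

\noindent{\bf Proof of Proposition \ref{char}}

\medskip
Assume (\ref{cond}), let $F$ be the distribution function of $Y^\omega$, and apply Lemma \ref{coef} with $g=f$ and $c=0$. All the $t_k$ vanish, so all the $q_k$ are nonnegative when $\gamma$ is small. The function $H(v)=F(\gamma\ell(v))$ satisfies $H'(v)=\gamma\sum q_kv^k$, $H(0)=0$, and $H(1-)=1$. It is therefore a pgf, and $F(w)=H(1-e^{-w/\gamma})$. This is the required representation, with $\sigma=\gamma^{1/\omega}$.

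For the converse we may take $\sigma=1$, since (\ref{cond}) is preserved by rescaling. The density $f(z)=e^{-z}H'(1-e^{-z})$ is analytic on the open set $\{z:|1-e^{-z}|<1\}$, which contains $[0,\infty)$. It is positive on $(0,\infty)$ and vanishes to a finite order $j\geq0$ at the origin.

Let $x\geq2$ and $|z-x|\leq1/2$. Write $e^{-z}=re^{it}$, so that $|t|\leq1/2$ and $e^{-x-1/2}\leq r\leq e^{-3/2}$. Then $|1-e^{-z}|^2=1-r(2\cos t-r)\leq1-r$, whence
\[
|1-e^{-z}|\leq1-r/2\leq1-e^{-x-2}.
\]
The coefficients of $H'$ are nonnegative. For all $x$ beyond some $x_0\geq2$, it follows that
\[
|f(z)|\leq e^{-x+1/2}H'(1-e^{-x-2})=e^{5/2}f(x+2)\leq13f(x).
\]
Cauchy's estimate gives $|f'(z)|\leq52f(x)$ for $|z-x|\leq1/4$. Hence $|f(z)|\geq f(x)/2$ and $|f'(z)/f(z)|\leq104$ for $|z-x|\leq1/104$. Moreover, $f(z)/z^j$ is analytic and nonzero near the compact interval $[0,x_0]$. For small $\delta$, this function is therefore analytic and nonzero on $D_\delta$, with bounded logarithmic derivative. Its logarithm is the required $\psi$.\qed

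\bigskip
\noindent{\bf Proof of Proposition \ref{all}}

\medskip
We begin with two observations that are also used later. First, if $\phi$ is analytic near $[0,1]$ and positive on $[0,1]$, then
\begin{equation}\label{reg}
\log\phi(e^{-z})\quad\mbox{and}\quad\log\phi(e^{-z^2})\quad\mbox{are regular.}
\end{equation}
Indeed, $e^{-z}$ and $e^{-z^2}$ have bounded derivatives on $D_1$ and map $[0,\infty)$ into $[0,1]$. For small $\delta$, they thus map $D_\delta$ into a neighborhood of $[0,1]$ on which $\log\phi$ is analytic with bounded derivative.

Second, the map $y\mapsto w=(y/\lambda)^\alpha$ sends ${\rm PW}(\sigma,\omega;M)$ to the law with distribution function
\[
G(w)=H(1-e^{-\Lambda(w)}),\qquad\Lambda(w)=\rho w^b,\quad b=\omega/\alpha,\quad\rho=(\lambda/\sigma)^\omega.
\]
With $\bar G=1-G$, we have
\begin{equation}\label{mono}
\bar G(w)e^{\Lambda(w)}=\sum_{k\geq0}P(M>k)(1-e^{-\Lambda(w)})^k.
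\end{equation}
This function is nondecreasing in $w$ and lies between $1$ and $E(M)$.

Now suppose that $G$ equals the function $F$ in (\ref{surv}). By (\ref{mono}), $\rho w^b\geq-\log\bar F(w)$ for all $w>0$. In view of (\ref{ends}), letting $w\to0$ gives $b\leq1$, and then letting $w\to\infty$ gives $b=1$ and $\rho\geq1$. Hence $\omega=\alpha$ and $H=H_\gamma$, with $\gamma=1/\rho=(\sigma/\lambda)^\alpha\leq1$.

Let $I$ be the set of $\gamma>0$ for which the Taylor coefficients of $H_\gamma$ at zero are nonnegative. The function $H_\gamma$ is analytic at every point of $[0,1)$. By Pringsheim's theorem, its Taylor series converges on $[0,1)$ when $\gamma\in I$. Since $H_\gamma(0)=0$ and $H_\gamma(1-)=1$, it is then a pgf and gives a representation of $F$. Thus the representations correspond exactly to the points of $I$, and $I\subset(0,1]$.

The density $e^{-w}h'(e^{-w})$ satisfies (\ref{cond}) by (\ref{reg}), so $I$ is not empty by Proposition \ref{char}. The set $I$ is closed in $(0,1]$, because each coefficient is continuous in $\gamma$. If $\gamma\in I$ and $0<a<1$, then
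\[
H_{a\gamma}(v)=H_\gamma\big(1-(1-v)^a\big)
\]
is a composition of pgfs. Therefore $I=(0,\gamma^*]$ for some $\gamma^*\in(0,1]$. Finally,
\[
\sum_{k\geq0}P(M>k)v^k=\frac{h((1-v)^\gamma)}{1-v}\sim h'(0)(1-v)^{\gamma-1},\qquad v\uparrow1.
\]
For $\gamma=1$, this gives $E(M)=h'(0)$. For $\gamma<1$, it gives (\ref{tail}) by the Tauberian theorem for power series with monotone coefficients (Feller, 1971, Section XIII.5, Theorem 5).\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{both}}

\medskip
In this proof $h$ denotes the pgf of $N$, so that (\ref{surv}) still holds. Suppose that $E(r^N)<\infty$ for some $r>1$, and let $n_0$ be the least point in the support of $N$. The density of $W$ is $e^{-n_0w}\phi(e^{-w})$, where $\phi(u)=u^{1-n_0}h'(u)$ is analytic near $[0,1]$ and positive on $[0,1]$. By (\ref{reg}), Proposition \ref{char} applies.

Conversely, if the minimum has a PW law, then $\exp(-\rho w^b)\leq\bar F(w)\leq e^{-w}$ for all $w>0$, which forces $b=1$. Hence $h(u)=1-H(1-u^\rho)$ extends analytically across $u=1$. By Pringsheim's theorem, the radius of convergence of $h$ exceeds one.

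For the last assertion, the count of a WPS law has an exponential moment because $\theta<s$. In the other direction, a count with an exponential moment and $P(N=1)>0$ is obtained by taking $C=h$ and $\theta=1$.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{crit}}

\medskip
(i) We have $\nu=h''(1)/h'(1)$ and
\[
H_\gamma'(v)=\gamma(1-v)^{\gamma-1}h'\big((1-v)^\gamma\big),\qquad H_\gamma''(0)=\gamma h'(1)\{1-\gamma(1+\nu)\}.
\]
This proves the upper bound on $\gamma^*$.

Now take $\gamma=1/(1+\nu)$, so that $\gamma-1=-\gamma\nu$. Under the product assumption, $h'$ is a positive multiple of $\prod\phi_i$, where each $\phi_i(u)$ is $e^{du}$, $1+du$, or $(1-du^p)^{-1}$ with $p\in\{1,2\}$. Here $\theta$ has been absorbed into $d$, and $d<1$ in the last form because $\theta<s$. The positive numbers $\nu_i=\phi_i'(1)/\phi_i(1)$ add up to $\nu$. Hence $H_\gamma'$ is a positive multiple of the product of the functions
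\[
T_i(v)=(1-v)^{-a}\phi_i\big((1-v)^\gamma\big),\qquad a=\gamma\nu_i,
\]
and $a+\gamma\leq1$ for each of them. It suffices to show that each $T_i$ has nonnegative coefficients.

For $k\geq1$, let $\pi_k(t)=k^{-1}\prod_{l=1}^{k-1}(1-t/l)$. Then
\[
(1-v)^t=1-t\sum_{k\geq1}\pi_k(t)v^k,\qquad\ell(v)=\sum_{k\geq1}\pi_k(0)v^k.
\]
We have $\pi_1\equiv1$. For $k\geq2$, $\pi_k$ is nonnegative and nonincreasing on $(-\infty,1]$, and nonpositive on $[1,2]$. Therefore
\begin{equation}\label{pi}
\pi_k(t)\geq\pi_k(t')\qquad\mbox{whenever }t\leq1\mbox{ and }t\leq t'\leq2.
\end{equation}
If $\phi_i(u)=e^{du}$, then $a=d\gamma$ and
\[
\log T_i(v)=d+a\sum_{k\geq1}\{\pi_k(0)-\pi_k(\gamma)\}v^k.
\]
If $\phi_i(u)=1+du$, then $a=d(\gamma-a)$ and
\[
T_i(v)=1+d+a\sum_{k\geq1}\{\pi_k(-a)-\pi_k(\gamma-a)\}v^k.
\]
If $\phi_i(u)=(1-du^p)^{-1}$, then $a=d(a+p\gamma)$ and
\[
\frac1{T_i(v)}=1-d-a\sum_{k\geq1}\{\pi_k(a)-\pi_k(a+p\gamma)\}v^k.
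\]
All the differences in braces are nonnegative by (\ref{pi}). Thus $T_i$ has nonnegative coefficients in each case, using the exponential series in the first and the geometric series in the third.

(ii) For $\theta<0$ we have $C(\theta)<0$. The coefficient of $v^i$, $i\geq1$, in $H_1(v)=1-C(\theta+|\theta|v)/C(\theta)$ is therefore $|\theta|^iC^{(i)}(\theta)/\{i!\,|C(\theta)|\}$.\qed

\bigskip
The lower bounds in Section 4 rest on the following lemma.

\begin{lemma}\label{sep}
Let $0\leq\tau<\kappa$. For all sufficiently small $\varepsilon$, no $Q\in\mathcal P_{\varepsilon^{-\tau}}$ satisfies $\Delta(P_0,Q)^2\leq\varepsilon$. If the component shape is restricted to $\omega=\alpha$, the same holds for $0\leq\tau<1/\gamma^*-1$.
\end{lemma}

\begin{proof}
Suppose that such laws $Q$ exist along a sequence $\varepsilon\to0$. We work on the scale of $W$, with the notation of (\ref{mono}). The objects $G$, $H$, $M$, $\rho$, and $b$ depend on $\varepsilon$. Put $L=\log(1/\varepsilon)$, and note that $\sup|F-G|\leq2\sqrt\varepsilon$.

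\emph{Step 1: the upper tail.} Fix $t\in(0,1)$. By (\ref{ends}), $\bar F(tL)\sim h'(0)\varepsilon^t$. Since $\Delta(P_0,Q)\leq\sqrt\varepsilon$, we also have $\bar G(tL)\sim h'(0)\varepsilon^t$. Hence
\begin{equation}\label{profile}
\frac1L\log\left\{\bar G(tL)e^{\Lambda(tL)}\right\}=\rho L^{b-1}t^b-t+o(1).
\end{equation}
By (\ref{mono}), the left side is nondecreasing in $t$ and lies in $[0,\tau]$. In particular, $\rho(L/2)^b=O(L)$. Also, $\rho=\Lambda(1)\geq-\log\bar G(1)$ is bounded away from zero. It follows that $\limsup b\leq1$ and that $\rho L^{b-1}$ is bounded.

Along a subsequence, $b\to b_0\in[0,1]$ and $\rho L^{b-1}\to\rho_0$. By (\ref{profile}), the function $\rho_0t^{b_0}-t$ is nondecreasing on $(0,1)$ with values in $[0,\tau]$. Its value and its derivative as $t\uparrow1$ give
\begin{equation}\label{rho}
1\leq\rho_0\leq1+\tau,\qquad\rho_0b_0\geq1.
\end{equation}

\emph{Step 2: the lower tail.} We claim that $b\to1$ and $\rho\to\rho_0$. This is immediate if $\omega=\alpha$ is imposed. Otherwise $\tau<1$, so (\ref{rho}) gives $b_0>1/2$. Moreover, $\rho=O(L)$.

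Let $p=P(M=1)$. With $v=1-e^{-\Lambda}$, we have $|H(v)-pv|\leq v^2\leq\Lambda^2$ and $|v-\Lambda|\leq\Lambda^2/2$. Thus $|G(w)-p\rho w^b|\leq2\rho^2w^{2b}$. For $w=\varepsilon^{1/4}$ and for $w=2\varepsilon^{1/4}$, comparison with (\ref{ends}) yields
\[
p\rho w^{b-1}=h'(1)+O\left(w+L^2w^{2b-1}+\sqrt\varepsilon/w\right)=h'(1)+O(\varepsilon^a)
\]
for some $a>0$, because $b_0>1/2$. Dividing one of these two relations by the other gives $2^{b-1}=1+O(\varepsilon^a)$. Hence $b=1+O(\varepsilon^a)$ and $L^{b-1}\to1$, which proves the claim.

\emph{Step 3: the limit.} For each $v\in(0,1)$,
\[
H(v)=G\big((\ell(v)/\rho)^{1/b}\big)\longrightarrow F(\ell(v)/\rho_0)=H_{1/\rho_0}(v).
\]
A pointwise limit of pgfs on $(0,1)$ is a power series with nonnegative coefficients, as one sees by passing to a subsequence along which every coefficient converges. Therefore $1/\rho_0\leq\gamma^*$. By (\ref{rho}), $\tau\geq1/\gamma^*-1$, a contradiction.
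\end{proof}

\noindent{\bf Proof of Proposition \ref{rate}}

\medskip
Since $\Delta(P_0,Q)^2\leq\|P_0-Q\|$, Lemma \ref{sep} gives both lower bounds. The upper bounds come from two constructions.

\emph{Components with shape $\alpha$.} Take the representation with $\gamma=\gamma^*$ and replace $M$ by $\min\{M,K\}$. By (\ref{tail}), the total variation error is at most $P(M>K)=O(K^{-\gamma^*})$, and the new count has mean $O(K^{1-\gamma^*})$. Choosing $K$ of order $\varepsilon^{-1/\gamma^*}$ gives $\mu(\varepsilon)=O(\varepsilon^{-(1/\gamma^*-1)})$.

\emph{Components with shape $\alpha/2$.} The variable $\sqrt W$ has density
\[
g(x)=2xe^{-x^2}h'(e^{-x^2})\leq Axe^{-x^2}.
\]
By (\ref{reg}), Lemma \ref{coef} applies with $j=c=1$. Fix $t\in(0,1)$. For a large integer $K$, take $\gamma=\{t/(2\log K)\}^{1/2}$, so that $t_K=t$ and $x_K^2=(t/2)\log K$. Put $p_{k+1}=\gamma q_k/(k+1)$ for $k\geq0$. Setting $v=1-e^{-x/\gamma}$ in (\ref{qk}) gives
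\begin{equation}\label{signed}
g(x)=\sum_{k\geq1}p_kg_k(x),\qquad g_k(x)=\frac k\gamma e^{-x/\gamma}(1-e^{-x/\gamma})^{k-1}.
\end{equation}
Here $g_k$ is the density of the maximum of $k$ iid exponential variables with mean $\gamma$. By Lemma \ref{coef}(ii), $p_1,\ldots,p_{K+1}$ are nonnegative when $K$ is large.

We now bound the remaining weights, which may be negative. Lemma \ref{coef}(i) gives
\[
|q_k|\leq Ax_k\exp\{-(1-4\gamma^2)x_k^2\},\qquad k\geq2.
\]
For large $K$, the right side is a decreasing function of $x_k$ on $[x_K,\infty)$. Since $\gamma/(k+1)\leq x_k-x_{k-1}$ and $4\gamma^2x_K^2=t^2$, we obtain
\[
\eta:=\sum_{k>K}|p_{k+1}|\leq A\int_{x_K}^\infty xe^{-(1-4\gamma^2)x^2}dx=O(K^{-t/2}).
\]
We may therefore integrate (\ref{signed}) term by term. This shows that $S=\sum_{k\leq K+1}p_k$ satisfies $|S-1|\leq\eta$. Define a count by $P(M=k)=p_k/S$ for $1\leq k\leq K+1$. The corresponding mixture of the $g_k$ is within $2\eta$ of $g$ in $L^1$. On the scale of $Y$, this mixture is $Q={\rm PW}(\lambda\gamma^{2/\alpha},\alpha/2;M)$, and so $\|P_0-Q\|=O(K^{-t/2})$.

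It remains to bound the mean. For $2\leq k\leq K$ we have $2\gamma x_k\leq t<1$, and hence $\gamma q_k\leq Ae^{-x_k^2}$. The same inequality shows that $ke^{-x_k^2}=\exp(\log k-\gamma^2\log^2k)$ increases in $k$ over this range, so it is at most $K^{1-t/2}$. Consequently,
\[
E(M)\leq2+\frac1S\sum_{k=2}^K\gamma q_k\leq2+AK^{1-t/2}\sum_{k=2}^K\frac1k=O(K^{1-t/2}\log K).
\]
Choosing $K$ of order $\varepsilon^{-2/t}$ gives $\limsup\log\mu(\varepsilon)/\log(1/\varepsilon)\leq2/t-1$. Letting $t\uparrow1$ completes the proof.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{detect}}

\medskip
(i) If $B$ is binomial with mean $m$, the Chernoff bounds and the inequality $x\log(x/m)-x+m\geq(\sqrt x-\sqrt m)^2$ give the classical estimate
\[
P(|\sqrt B-\sqrt m|>r)\leq2e^{-r^2}
\]
(see Okamoto, 1958). Let the sample come from a continuous law $P$ on $(0,\infty)$. For each integer $i$ with $1\leq i<\sqrt n$, choose a point at which the survival function of $P$ equals $i^2/n$. Apply the estimate, with $r=\sqrt{\log n}$, to the number of observations above each point. These points divide $[0,\infty)$ into intervals, on each of which the square root of the survival function varies by at most $1/\sqrt n$. By monotonicity and the union bound,
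\begin{equation}\label{band}
\Delta(\widehat P_n,P)\leq r_n\quad\mbox{with probability at least }1-2/\sqrt n.
\end{equation}
Taking $P\in\mathcal P_\mu$ proves the bound on the size.

Now let $P=P_0$ and $\tau<\tau'<\kappa$, and put $\varepsilon_n=9r_n^2$. For large $n$ we have $n^\tau\leq\varepsilon_n^{-\tau'}$, so Lemma \ref{sep} gives $\Delta(P_0,Q)>3r_n$ for all $Q\in\mathcal P_{n^\tau}$. By the triangle inequality, the test rejects on the event in (\ref{band}).

(ii) Choose $a$ with $1<a<\tau/\kappa$. By Proposition \ref{rate}, $\mu(n^{-a})<n^\tau$ for large $n$. Hence there is $Q_n\in\mathcal P_{n^\tau}$ with $\|P_0-Q_n\|\leq n^{-a}$, and $\|P_0^{\otimes n}-Q_n^{\otimes n}\|\leq n^{1-a}\to0$.\qed

\end{document}
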